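# Solution paths of sparse Stieltjes quadratic minimization with signed variables: a sharp threshold for strong polynomiality

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Han, Gómez, Cui and Pang proved that a path of directional stationary solutions of the capped $\ell_1$-problem with a Stieltjes matrix can be traced in $O(n)$ iterations when the variables are nonnegative. For signed variables they obtained finite termination under a nondegeneracy assumption. We remove that assumption and extend the linear bound to signed variables. The extension is governed by a coupling coefficient $\kappa$ that vanishes in the nonnegative case. For unconstrained problems with $\kappa<1$, we compute in strongly polynomial time a path with at most $n$ discontinuities and at most $1+n\,(3+\log_2\frac1{1-\kappa})$ pieces. The threshold is sharp: for each $\varepsilon>0$ there are instances with $\kappa\le1+\varepsilon$ on which every stationary path has at least $2^{n/4}$ pieces. The same instances show that the $\ell_1$-path with a Stieltjes matrix can be exponential, which settles a question left open by those authors. The globally optimal $\ell_0$- and capped $\ell_1$-paths can be exponential even for arbitrarily small $\kappa$.

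**Keywords** Sparse optimization · Solution paths · Stieltjes matrices · Strong polynomiality

**Mathematics Subject Classification** 90C20 · 90C26 · 90C31 · 90C33

## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be a Stieltjes matrix, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. Let $\varphi(x)\triangleq q^\top x+\frac12x^\top Qx$. For bounds $\ell\le0\le u$, weights $p>0$ and a scalar $\delta>0$, we examine how the following problems depend on $\gamma>0$.

- The $\ell_0$-problem
$$f_0(\gamma)\triangleq\min_{\ell\le x\le u}\ \varphi(x)+\gamma\sum_{i:\,x_i\ne0}p_i.\tag{1}$$
- The $\ell_1$-problem
$$f_1(\gamma)\triangleq\min_{\ell\le x\le u}\ \varphi(x)+\gamma\sum_{i=1}^np_i\,|x_i|/\delta.\tag{2}$$
- The capped $\ell_1$-problem
$$f_{\rm cap}(\gamma)\triangleq\min_{\ell\le x\le u}\ \varphi(x)+\gamma\sum_{i=1}^np_i\min(|x_i|/\delta,\,1).\tag{3}$$

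Our main object is a path of directional stationary (dstat) solutions of (3). These are the feasible points at which no feasible direction has a negative directional derivative. The study of such paths is due to He, Han, Gómez, Cui and Pang [10].

### 1.1 Motivation

Sparse estimation in a Gaussian Markov random field (GMRF) with edge set $E$, observations $y$ and noise variance $\zeta$ leads to (1)–(3) with the loss
$$\frac1\zeta\sum_i(x_i-y_i)^2+\sum_{(i,j)\in E}(x_i-x_j)^2.\tag{4}$$
Theorem 21 of [10] traces a dstat path in $O(n)$ iterations if $\ell=0$, and the case $y\ge0$ reduces to this one. Observations of both signs are common, however, and they occur in the experiments of [10]. For such data the available guarantee is [10, Theorem 20]: termination is finite if every ratio test has a unique maximizing index. We ask how far the linear bound extends to signed variables.

### 1.2 Contributions and organization

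Let $G\triangleq Q^{-1}$, $P\triangleq\{i: u_i>0\}$ and $N\triangleq\{i:\ell_i<0\}$. Define
$$\kappa\triangleq\max\left\{\max_{i\in P}\sum_{j\in N\setminus\{i\}}\frac{G_{ij}p_j}{G_{ii}p_i},\ \ \max_{i\in N}\sum_{j\in P\setminus\{i\}}\frac{G_{ij}p_j}{G_{ii}p_i}\right\},\tag{5}$$
where empty sums and maxima are zero. This number measures the influence on a variable of those variables that may take the opposite sign. If $\ell=0$, then $\kappa=0$ for every Stieltjes matrix. We prove the following.

- For every $\kappa$, a complete dstat path can be traced in finitely many iterations with no nondegeneracy assumption (Theorem 3).
- If $\kappa<1$, this path has at most $n$ discontinuities. It has $O(n^2)$ pieces under arbitrary sign constraints and at most $3n+1$ pieces when $\ell=0$. For unconstrained problems, a look-ahead variant has at most $1+n(3+\log_2\frac1{1-\kappa})$ pieces. The running time is strongly polynomial in all three cases (Theorem 7).
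- No choice of dstat path avoids exponentially many pieces if $\kappa$ may exceed $1$, or if $\kappa>0$ and nonzero bounds may be active. With no restriction on $\kappa$, exponentially many discontinuities can be forced (Theorem 11).
- The functions $f_0$ and $f_{\rm cap}$ can have $2^{n/2}$ pieces on instances where our dstat path has $O(n)$ pieces (Proposition 12).

Section 2 fixes the setting and discusses earlier work. Section 3 gives the algorithm, Sect. 4 the upper bounds, and Sect. 5 the lower bounds.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\mathbf 1$ is the vector of ones. For $A\subseteq[n]$, let $G^A\triangleq(Q_{AA})^{-1}$. This matrix is entrywise nonnegative [1].

## 2 The problem setting

Throughout, each of $-\ell_i$ and $u_i$ is either zero or in $(\delta,\infty]$. With $\lambda\triangleq\gamma/\delta$, the objective of (3) is
$$\theta_\lambda(x)\triangleq\varphi(x)+\lambda\sum_ip_i\min(|x_i|,\delta).$$
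A *dstat path* assigns a dstat solution to every $\lambda>0$. It has at most $K$ *pieces* if $(0,\infty)$ can be cut into $K$ intervals on whose interiors it is affine. Pieces of a value function are defined likewise, with polynomials of degree at most two.

We use two families of convex problems. For $w\ge0$, let
$$Y(w)\triangleq\operatorname*{argmin}_{\ell\le x\le u}\ \varphi(x)+\sum_iw_i|x_i|.$$
For a vector of *labels* $\sigma\in\{-1,0,1\}^n$, let $X^\sigma(\lambda)$ be the minimizer over $[\ell,u]$ of
$$\theta^\sigma_\lambda(x)\triangleq\varphi(x)+\lambda\sum_ip_i\big(|x_i|-\sigma_ix_i+|\sigma_i|\delta\big).$$
This is problem (2) with a modified linear term. Convex majorants of this kind are standard for capped penalties [7, 18].

Put $I_{-1}=(-\infty,-\delta)$, $I_0=(-\delta,\delta)$ and $I_1=(\delta,\infty)$. Then $\theta_\lambda\le\theta_\lambda^\sigma$, with equality at $x$ if each $x_i$ lies in the closure of $I_{\sigma_i}$. We call $\sigma$ *consistent at* $\lambda$ if $X_i^\sigma(\lambda)\in I_{\sigma_i}$ for all $i$. We also set
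$$W_i(\lambda,\sigma)\triangleq\lambda p_i(1-|\sigma_i|).$$

Two known facts are needed.

**(F1)** The map $Y$ is continuous and piecewise affine along every segment of weights, and so is $X^\sigma$ on $(0,\infty)$. Both depend continuously on $q$. This is standard parametric quadratic programming [3].

**(F2)** For a Stieltjes matrix, $Y(w)$ can be computed in strongly polynomial time if $w=0$ [14, 15] or $w>0$ [7].

Infinite or zero bounds cause no difficulty in (F2). The inequality $\varphi(Y(w))\le0$ gives $|Y_i(w)|\le G_{ii}+q^\top Gq$, so larger bounds act as infinite ones. A zero bound can be replaced by an exact penalty $M(|x_i|\mp x_i)$.

The next statement recasts [10, Proposition 10].

**Proposition 1** *A vector $x$ is a dstat solution at $\lambda>0$ if and only if $x=X^\sigma(\lambda)$ for some $\sigma$ consistent at $\lambda$. In that case $x=Y(W(\lambda,\sigma))$, and $x$ is a strong local minimizer.*

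*Proof* If $|x_i|=\delta$, both directions along coordinate $i$ are feasible. Their directional derivatives sum to $-\lambda p_i<0$, so $x$ is not dstat. Otherwise there is a unique $\sigma$ with $x_i\in I_{\sigma_i}$ for all $i$. Near $x$, the function $\theta_\lambda$ equals $\theta_\lambda^\sigma$ and differs by a constant from the objective defining $Y(W(\lambda,\sigma))$. The latter two functions are strongly convex, and the claims follow. □

### Earlier results on solution paths

For general positive definite matrices the $\ell_1$-path can have $(3^n+1)/2$ pieces [11]. Whether it can be exponential for Stieltjes matrices is posed as an open question in [10, Sect. 2]. The $\ell_1$-path is monotone under the positive cone condition of [5], and under diagonal dominance of $Q^{-1}$ [4]; see also [12]. Linear-step results for weighted $\ell_1$-paths with unknown signs, under conditions on the weights, appear in [7].

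For unconstrained problems with $p=\mathbf 1$, the condition $\kappa<1$ is strict diagonal dominance of $Q^{-1}$, and the derivative estimate in Lemma 5 adapts that of [4]. These results concern convex problems. In (3), a variable beyond the cap carries no marginal penalty and need not move monotonically, and a jump can send other variables back to zero. Our two new steps are to show that no variable returns across the cap, and to space the jumps geometrically.

Path methods for other nonconvex penalties are developed in [6, 17]. For fixed $\gamma$, problem (1) is polynomially solvable [9]. For $\ell=0$, the functions $f_0$ and $f_{\rm cap}$ have $O(n)$ and $O(n^2)$ pieces, respectively [10, Propositions 6 and 7].

## 3 Computing a dstat path without nondegeneracy

Like Algorithm III of [10], our scheme alternates between continuous tracing and recovery of stationarity. We modify both parts so that ties are harmless.

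### 3.1 Tracing with fixed labels

The *status* of $x_i$ records whether it equals $\ell_i$, $0$ or $u_i$, or else which open interval between these values contains it. Fix $\sigma$. For given statuses, the optimality conditions of $X^\sigma(\lambda)$ are linear in $(x,\lambda)$. Hence each vector of statuses occurs on an interval, and $X^\sigma$ is affine there.

Let $x=X^\sigma(\lambda)$ and $r=q+Qx$. Let $a_i^-\le a_i^+$ be the one-sided derivatives of $t\mapsto p_i(|t|-\sigma_it)$ at $x_i$. The optimality conditions are
$$r_i+\lambda a_i^+\ge0\ \text{ if }x_i<u_i,\qquad r_i+\lambda a_i^-\le0\ \text{ if }x_i>\ell_i.\tag{6}$$
Let $\mathcal K$ be the cone in which $v_i>0$ is allowed only if the first condition is present and tight, and $v_i<0$ only if the second is. Let $a_i$ be the slope in a tight condition. If both are tight the slopes agree; if neither is, put $a_i=0$. By (F2) we can compute
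$$v=\operatorname*{argmin}_{v\in\mathcal K}\ \tfrac12v^\top Qv-a^\top v.$$

Then $X^\sigma(\lambda-t)=x+tv$ for small $t\ge0$. Indeed, the left side of a tight condition becomes $t(Qv-a)_i$. This vanishes if $v_i\ne0$ and has the required sign if $v_i=0$. Slack conditions of coordinates with $v_i=0$ stay slack. A ratio test now finds the next value of $\lambda$ at which a status changes or a coordinate reaches $\pm\delta$.

### 3.2 Recovering stationarity

Call $i$ *high* if $X_i^\sigma(\lambda)\ge\sup I_{\sigma_i}$, and *low* if $X_i^\sigma(\lambda)\le\inf I_{\sigma_i}$. The recovery in [10] uses either an upward or a downward sweep, which requires all ties to be of one type. We run the two sweeps in succession.

**Algorithm I: Recovery at $\lambda$ from labels $\sigma$.**

1. While some index is high, raise the label of one such index by one and recompute $X^\sigma(\lambda)$.
2. Then, while some index is low, lower the label of one such index by one and recompute $X^\sigma(\lambda)$. □

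**Lemma 2** *From any $\sigma$, Algorithm I reaches consistent labels after at most $4n$ changes. Each change strictly decreases $\min_{[\ell,u]}\theta_\lambda^\sigma$.*

*Proof* Each sweep makes at most $2n$ changes. Consider lowering the label of a low index $i$. Let $c=\inf I_{\sigma_i}$ and $F=\theta_\lambda^\sigma$. The change adds $\lambda p_i(x_i-c)$ to $F$. Let $x$ and $x'$ be the old and new minimizers.

We first show that $x'\le x$, by the lattice argument of Topkis [16]. Since $F$ is submodular and $F(\max(x,x'))\ge F(x)$, we have $F(\min(x,x'))\le F(x')$. The added term is nondecreasing, so $\min(x,x')$ is also a new minimizer. Uniqueness gives $x'\le x$.

Next, $x_i'<c$. Otherwise $x_i'=x_i=c$. This value is nonzero and interior to $[\ell_i,u_i]$, so the two stationarity equations give $(Q(x'-x))_i=-\lambda p_i<0$. But $x'\le x$, $x_i'=x_i$ and the signs of the off-diagonal entries give $(Q(x'-x))_i\ge0$, a contradiction.

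Thus lowering creates no high index, and the final labels are consistent. The new minimum is at most $F(x)+\lambda p_i(x_i-c)\le F(x)$. Equality would force $x'=x$ and $x_i=c$, which we have excluded. The strict decrease upon raising a label follows symmetrically. □

### 3.3 The complete scheme

The scheme has a look-ahead factor $\beta\in\{1,\frac12\}$. We use $\beta=\frac12$ only for unconstrained problems with $\kappa<1$, where Lemma 6 justifies it.

**Algorithm II: Tracing a dstat path.**

*Initialization.* Set $\sigma=0$ and take $\lambda>\max_i|q_i|/p_i$. Output $x=0$ on $[\lambda,\infty)$.

*General iteration.* The labels $\sigma$ are consistent at $\lambda$. Trace $X^\sigma$ down to the largest $\lambda'\in(0,\lambda)$ at which they are not consistent, taking $\lambda'=0$ if there is none. Output $X^\sigma$ on $(\lambda',\lambda]$, and stop if $\lambda'=0$. Otherwise set $\lambda\leftarrow\lambda'$, update $\sigma$ by Algorithm I at the parameter $\beta\lambda$, and repeat. □

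We call the positive values $\lambda'$ *jumps*. They cut $(0,\infty)$ into *stretches*, on each of which the path is continuous.

**Theorem 3** *For every Stieltjes matrix, Algorithm II with $\beta=1$ traces a complete dstat path with finitely many pieces, in strongly polynomial time per piece. Each recovery strictly decreases $\theta_\lambda$.*

*Proof* The output is dstat by Proposition 1 and Lemma 2. By (F1), each $\sigma$ is consistent on a finite union of open intervals. The jumps decrease strictly and are endpoints of such intervals, so there are finitely many. Each stretch has finitely many pieces.

A piece costs one ratio test and $O(n)$ applications of (F2). Each breakpoint solves a linear equation determined by the data, labels and statuses, so the sizes of the numbers stay polynomial.

At a jump, continuity puts each $X_i^\sigma(\lambda)$ in the closure of $I_{\sigma_i}$ for the old labels. Hence $\theta_\lambda^\sigma=\theta_\lambda$ at the current minimizer, both before and after the recovery. Lemma 2 gives the strict decrease. □

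## 4 The capped $\ell_1$-problem with $\kappa<1$

We begin by showing that the ratios in (5) control those of every principal submatrix.

**Lemma 4** *If $i,j\in A\subseteq[n]$, then $G^A_{ij}/G^A_{ii}\le G_{ij}/G_{ii}$.*

*Proof* Let $h$ and $h^A$ be the $i$th columns of $G$ and $G^A$, scaled so that their $i$th entries are one. Extend $h^A$ by zeros. Both $Qh$ and $Qh^A$ vanish on $B=A\setminus\{i\}$. Therefore
$$Q_{BB}(h-h^A)_B=-Q_{B,[n]\setminus A}\,h_{[n]\setminus A}\ge0.$$
Multiplying by $G^B\ge0$ completes the proof. □

The next lemma compares two weighted problems along the straight segment between their weights. This segment need not be part of the path.

**Lemma 5** *Let $w,w'\ge0$, $d=w-w'$ and $\tau>0$, with $|d_j|\le\tau p_j$ for all $j$. Assume that $d\ge0$ or that $P=N=[n]$. If $d_i>\kappa\tau p_i$ and $Y_i(w)\ne0$, then $Y_i(w')$ has the same sign as $Y_i(w)$, and*
$$|Y_i(w')|\ge|Y_i(w)|.$$
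*The inequality is strict if $\ell_i<Y_i(w)<u_i$.*

*Proof* Let $y(t)=Y(w-td)$. Cut $[0,1]$ into finitely many intervals with constant statuses in their interiors. On one of them, let $A=\{j:y_j\notin\{\ell_j,0,u_j\}\}$ and $s_j=\operatorname{sign}y_j$. Coordinates outside $A$ are constant. Differentiating the stationarity equations gives
$$\frac{d|y_i|}{dt}=\sum_{j\in A}s_is_jG^A_{ij}d_j\qquad\text{if }i\in A.\tag{7}$$

A term with $j\ne i$ can be negative only if $s_j=-s_i$ or $d_j<0$. In either case, $(i,j)\in P\times N$ when $s_i=1$, and $(i,j)\in N\times P$ when $s_i=-1$. By Lemma 4 and (5), the right side of (7) is at least $G^A_{ii}(d_i-\kappa\tau p_i)>0$.

Thus the continuous function $|y_i|$ is nondecreasing, and $y_i$ keeps its sign. If $y_i(0)$ is not at a bound, then $i\in A$ on the first interval, which gives strictness. □

**Lemma 6** *Let $\kappa<1$. Run Algorithm II with $\beta=1$, or with $\beta=\frac12$ on an unconstrained problem.*

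*(a) Every label change is from $0$ to $\pm1$. If a change made at the parameter $\nu$ produces $\sigma$, then for all $0<\mu\le\nu/\beta$,*
$$X^\sigma(\mu)=Y(W(\mu,\sigma))\quad\text{and}\quad\sigma_iX_i^\sigma(\mu)>\delta\ \text{ whenever }\sigma_i\ne0.\tag{8}$$
*For $\sigma=0$, (8) holds for all $\mu>0$.*

*(b) If $\sigma_j=0$, then $|X_j^\sigma(\mu)|$ does not decrease as $\mu$ decreases in this range.*

*(c) At a jump $\lambda$ at least one label changes, and the new labels are consistent on $[\beta\lambda,\lambda]$.*

*Proof* (a) The claim for $\sigma=0$ is immediate. We use induction on the number of changes. Changes are made at nonincreasing parameters, so (8) holds for the current labels at the parameter $\nu$ of the next change. An index with a nonzero label is then neither high nor low. Hence this change is from $0$ to $\pm1$.

Let $\sigma$ be the resulting labels, let $0<\mu\le\nu/\beta$, and fix any $i$ with $\sigma_i\ne0$. Suppose that $i$ received its label at $\nu_i\ge\nu$, and let $\rho$ be the labels just before that change. The induction hypothesis and the rule for changing labels give
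$$\sigma_iY_i(W(\nu_i,\rho))\ge\delta.$$
The vector $d=W(\nu_i,\rho)-W(\mu,\sigma)$ has entries
$$d_j=\begin{cases}0&\text{if }\rho_j\ne0,\\ \nu_ip_j&\text{if }\rho_j=0\ne\sigma_j,\\ (\nu_i-\mu)p_j&\text{if }\sigma_j=0.\end{cases}$$
Since $0<\mu\le2\nu_i$, we have $|d_j|\le\nu_ip_j$ for all $j$. Also $d_i=\nu_ip_i$, and $d\ge0$ if $\beta=1$. Thus Lemma 5 applies with $\tau=\nu_i$. Because no bound equals $\pm\delta$, it yields $\sigma_iY_i(W(\mu,\sigma))>\delta$.

This holds for every nonzero label. Consequently $\theta_\mu^\sigma$ and the weighted objective differ by a constant near $Y(W(\mu,\sigma))$. By convexity their minimizers coincide, which proves (8).

(b) For $\mu'<\mu$, apply Lemma 5 to $W(\mu,\sigma)$ and $W(\mu',\sigma)$ with $\tau=\mu-\mu'$.

(c) We argue by induction on the jumps. At a jump $\lambda$, the old labels are either zero or were produced at $\beta\lambda_{\rm prev}$ for a jump $\lambda_{\rm prev}>\lambda$. So they satisfy (8) on $(0,\lambda]$. Hence $|X_j^\sigma(\lambda)|=\delta$ for some $j$ with $\sigma_j=0$. By (b), $|X_j^\sigma(\beta\lambda)|\ge\delta$, so Algorithm I makes a change.

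Its output is consistent at $\beta\lambda$. On $[\beta\lambda,\lambda]$, the nonzero labels remain correct by (8), and the zero labels remain correct by (b). □

We can now prove the main result.

**Theorem 7** *Let $Q$ be a Stieltjes matrix and let $\kappa<1$. With no nondegeneracy assumption, the following statements hold.*

*(a) For $\beta=1$ and any bounds, Algorithm II traces a dstat path with at most $n$ jumps.*

*(b) This path has at most $(n+1)(n+2)/2$ pieces if all bounds belong to $\{0,\pm\infty\}$. It has at most $3n+1$ pieces if $\ell=0$, for any $u$.*

*(c) For an unconstrained problem and $\beta=\frac12$, Algorithm II traces a dstat path with at most $n$ jumps. Its number of pieces is at most*
$$\min\left\{1+n\Big(3+\log_2\frac1{1-\kappa}\Big),\ \frac{(n+1)(n+2)}2\right\}.$$

*In (b) and (c), the whole path is computed in strongly polynomial time.*

*Proof* By Lemma 6, the algorithm is well defined for both values of $\beta$. Each jump makes some label nonzero permanently, so there are at most $n$ jumps. The output $x(\lambda)$ equals $Y(W(\lambda,\sigma))$ for the current labels.

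*The quadratic bound.* Suppose that all bounds belong to $\{0,\pm\infty\}$. Within a stretch, a coordinate with a nonzero label keeps its status, by (8). By Lemma 6(b), any other coordinate changes status at most once, by leaving zero. Call this event an *entry*. After $k$ jumps at most $n-k$ labels are zero. Hence there are at most $\sum_{k=0}^n(n-k+1)=(n+1)(n+2)/2$ pieces.

*The nonnegative case.* The weights $W$ do not increase as $\lambda$ decreases. If $\ell=0$, all signs in (7) are positive, so every coordinate is nondecreasing along the path. It therefore moves in one direction through $\{0\}$, $(0,\delta)$, $(\delta,u_i)$ and $\{u_i\}$. Each breakpoint advances some coordinate, so there are at most $3n$ breakpoints.

*The linear bound in (c).* By Lemma 6(c), each jump is smaller than half the preceding one. Fix a coordinate $j$ that is not identically zero, and let
$$\lambda_j^*=\sup\{\lambda:x_j(\lambda)\ne0\}<\infty.$$

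We claim that $x_j(\mu)\ne0$ for all $\mu<(1-\kappa)\lambda_j^*$. This is clear if the label of $j$ at $\mu$ is nonzero. Otherwise choose $\lambda$ with $x_j(\lambda)\ne0$ and $\mu<(1-\kappa)\lambda$. The difference $d$ between the weights at $\lambda$ and at $\mu$ satisfies
$$0\le d\le\lambda p,\qquad d_j=(\lambda-\mu)p_j>\kappa\lambda p_j.$$
Lemma 5 with $\tau=\lambda$ proves the claim.

All entries of $j$ therefore lie in $[(1-\kappa)\lambda_j^*,\lambda_j^*]$. With $L=\log_2\frac1{1-\kappa}$, this interval contains at most $1+L$ jumps and meets at most $2+L$ stretches. Each stretch contains at most one entry of $j$. In total there are at most $n(2+L)$ entries and $n$ jumps, as required.

The work per piece is as in Theorem 3. □

**Corollary 8** *Consider the unconstrained GMRF loss (4) on a two-dimensional grid, with $p=\mathbf 1$ and $\zeta\le\frac14$. For every $y\in\mathbb R^n$ and $\delta>0$, a dstat path with at most $6n+1$ pieces can be traced in strongly polynomial time.*

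*Proof* Scaling $Q$ does not affect $\kappa$, so take $Q=I+\zeta\mathcal L$, where $\mathcal L$ is the grid Laplacian. Then $G\mathbf 1=\mathbf 1$, and so $\kappa=\max_i1/G_{ii}-1$.

Let $A$ consist of $i$ and its $k\le4$ neighbors, which are pairwise nonadjacent. Positive definiteness gives $G_{ii}\ge G_{ii}^A$, and the Schur complement formula gives
$$\frac1{G^A_{ii}}\le1+k\zeta-\frac{k\zeta^2}{1+4\zeta}.$$
Hence $\kappa\le4\zeta(1+3\zeta)/(1+4\zeta)\le\frac78$. Apply Theorem 7(c). □

This covers four of the six noise levels in the GMRF experiments of [10], namely the standard deviations $0.02$, $0.1$, $0.3$ and $0.5$.

**Remark 9** Looking ahead changes the parameter at which a variable enters by only a bounded factor. In the unconstrained case, let $x^0=-Gq$ and $t_i=|x_i^0|/(G_{ii}p_i)$. If $w\le\nu p$, then $Y(w)=x^0-Gz$ with $|z_j|\le\nu p_j$ for all $j$, and $z_i=w_i\operatorname{sign}Y_i(w)$ when $Y_i(w)\ne0$. So $Y_i(w)=0$ implies $t_i\le(1+\kappa)\nu$, while $Y_i(w)\ne0$ and $w_i=\nu p_i$ imply $t_i>(1-\kappa)\nu$. Apply this at $\nu=\lambda$, or at the parameter $\nu\ge\beta\lambda$ at which $i$ received its label. We obtain
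$$x_i(\lambda)\ne0\ \text{ for }\lambda<\frac{t_i}{1+\kappa},\qquad x_i(\lambda)=0\ \text{ for }\lambda\ge\frac{t_i}{\beta(1-\kappa)}.$$
The $\ell_1$-path satisfies the same estimates with $\beta=1$.

## 5 Paths with exponentially many pieces

We combine two known devices. The first is the triangular recursion behind Murty's exponential complementarity example [13]. The second is Gremban's duplication of variables [8], which removes positive off-diagonal entries. Auxiliary variables then give equal weights and control $\kappa$.

Fix $m\ge1$. The $2^m$ odd multiples of $2^{-m-1}$ in $[0,1]$ are called *sample points*.

### 5.1 The $\ell_1$-path and dstat paths

Let $0<\eta\le8^{-m}$. Define $C\in\mathbb R^{m\times m}$ by $C_{kk}=0$ and $C_{jk}=2\eta^{|j-k|}$ for $j\ne k$. Its row sums are at most $4\eta/(1-\eta)\le\frac47$, so $I+C$ is positive definite. For $t\in[0,1]$, let $v(t)$ and $V(t)$ be the solution and the value of
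$$\min_{v\ge0}\ \tfrac12v^\top(I+C)v-\sum_{k=1}^m\eta^k(t-2^{-k})v_k.\tag{9}$$

**Lemma 10** *We have $0\le v_k(t)\le\eta^k$. The supports of $v$ at two consecutive sample points differ in exactly one index, namely the $k$ for which their midpoint is an odd multiple of $2^{-k}$. Both $v$ and $V$ have at least $2^m$ pieces.*

*Proof* With $y_k=v_k/\eta^k$, the optimality conditions of (9) read
$$y_k=\Big(t-2^{-k}-2\sum_{j<k}y_j-e_k\Big)_+,\qquad e_k=2\sum_{j>k}\eta^{2(j-k)}y_j.\tag{10}$$
Thus $0\le y_k\le1$ and $0\le e_k\le3\eta^2$. Let $\hat y$ solve the same recursion with all $e_k=0$. By induction on $k$, the arguments of the positive parts in the two recursions differ by at most $3^k\eta^2<2^{-m-1}$.

Put $r_k=t-2\sum_{j\le k}\hat y_j$, so that $\hat y_k=(r_{k-1}-2^{-k})_+$. Then $r_k=r_{k-1}$ if $\hat y_k=0$, and $r_k=2^{1-k}-r_{k-1}$ otherwise. It follows that
$$0\le r_k\le2^{-k},\qquad r_k\equiv\pm t\pmod{2^{1-k}}.$$

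At a sample point, every $r_k$ is an odd multiple of $2^{-m-1}$. Hence $|r_{k-1}-2^{-k}|\ge2^{-m-1}$. So $v$ and $\hat y$ have the same support there, and this support is locally constant. Moreover $r_m=2^{-m-1}$, and running the recursion backwards recovers $t$ from the support. Distinct sample points therefore have distinct supports.

By the congruence, the continuous function $r_{k-1}-2^{-k}$ can vanish only at odd multiples of $2^{-k}$. Exactly one multiple of $2^{-m}$ lies between consecutive sample points. This proves the second assertion.

Let the supports at two consecutive sample points be $A$ and $A\cup\{k\}$. The coordinate $v_k$ vanishes near one point and is positive at the other, so $v$ is not affine between them. Near these points, $V$ equals the polynomials $V_A$ and $V_{A\cup\{k\}}$ obtained by minimizing over the corresponding coordinate subspaces. These polynomials differ, because $V_{A\cup\{k\}}<V_A$ at the point where $v_k>0$. Hence both $v$ and $V$ have a breakpoint strictly between any two consecutive sample points. □

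**Theorem 11** *For every $m\ge1$ and $\varepsilon>0$ there are instances with a Stieltjes matrix of each of the following kinds.*

*(a) The problem is unconstrained, $n=4m$, $p=\mathbf 1$, $Q$ is strictly diagonally dominant, and $\kappa\le1+\varepsilon$. The $\ell_1$-path, the function $f_1$ and every dstat path have at least $2^m$ pieces.*

*(b) The bounds are finite, $n=4m$, $p=\mathbf 1$, and $\kappa\le\varepsilon$. Every dstat path has at least $2^m$ pieces.*

*(c) The problem is unconstrained, $n=4m+1$, and every dstat path has at least $2^{m-1}$ discontinuities.*

*Proof* *Step 1: the loss.* Let $x=(a,b,g,h)$, with each block in $\mathbb R^m$. Take
$$(\omega,\alpha_k)=(-1,\,1-\eta^k)\ \text{ for (a)},\qquad(\omega,\alpha_k)=(1,\,\eta^k)\ \text{ for (b)}.$$
Let $\Lambda=\operatorname{Diag}(\alpha)$ and $c_k=\eta^k(2-2^{-k})$. Up to a constant, define
$$\varphi(x)=\tfrac12\|a\|^2+\tfrac12\|b\|^2-a^\top Cb-c^\top(a-b)+\tfrac12\|g-\Lambda a-4\omega\mathbf 1\|^2+\tfrac12\|h-\Lambda b+4\omega\mathbf 1\|^2.$$
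With $H=\begin{bmatrix}I&-C\\-C&I\end{bmatrix}$ and $D=\operatorname{Diag}(\alpha,\alpha)$, we have
$$Q=\begin{bmatrix}H+D^2&-D\\-D&I\end{bmatrix},\qquad G=\begin{bmatrix}H^{-1}&H^{-1}D\\DH^{-1}&I+DH^{-1}D\end{bmatrix}.$$
Since $0<\alpha_k<1$ and $1+\alpha_k^2-\alpha_k\ge\frac34>\frac47$, the matrix $Q$ is strictly diagonally dominant and Stieltjes.

As $\eta\downarrow0$, we have $H\to I$. In case (a), $D\to I$ and so $\kappa\to1$. In case (b), $D\to0$ and so $\kappa\to0$. Fix $\eta$ small enough for the stated bound on $\kappa$. By strong convexity, we may choose $\delta\ge4$ such that
$$\varphi(x)-\varphi(0)\le2\|x\|_1\ \Longrightarrow\ \|x\|_\infty<\delta.\tag{11}$$

*Step 2: a candidate path.* For $\lambda\in[1,2]$, let $v=v(2-\lambda)$ and
$$\bar x(\lambda)=(v,-v,\bar g,-\bar g),\qquad\bar g=\Lambda v+\omega(4-\lambda)\mathbf 1.$$
All entries of $\bar g$ have sign $\omega$. The gradient of the objective of (9) at $v$ has entries
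$$\xi_k=((I+C)v)_k-c_k+\lambda\eta^k.$$
Optimality and the bound $v_k\le\eta^k$ give $0\le\xi_k\le1$ and $\xi_kv_k=0$. At $\bar x(\lambda)$, direct differentiation yields
$$\nabla_g\varphi=-\nabla_h\varphi=-\omega\lambda\mathbf 1,\qquad\nabla_a\varphi=-\nabla_b\varphi=\begin{cases}\xi-\lambda\mathbf 1&\text{in case (a)},\\ \xi&\text{in case (b)}.\end{cases}\tag{12}$$

*Step 3: proof of (a).* By (12), $\bar x(\lambda)$ satisfies the optimality conditions of the $\ell_1$-problem. Its objective value is $2V(2-\lambda)$ plus a fixed quadratic polynomial in $\lambda$. Lemma 10 gives the claims for the $\ell_1$-path and $f_1$.

Any dstat solution $x$ equals some $Y(w)$, so $\varphi(x)\le\varphi(0)$. By (11), all its labels are zero. Thus the $\ell_1$-path is the only dstat path.

*Step 4: proof of (b).* Use the translated variables $x'=(a-2\delta\mathbf 1,\,b+2\delta\mathbf 1,\,g,\,h)$. Apply the penalty to $x'$, and impose $-2\delta\mathbf 1\le x'\le2\delta\mathbf 1$. These bounds include $a\ge0$ and $b\le0$.

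A dstat solution at $\lambda\in[1,2]$ solves a weighted problem with $w\le2\cdot\mathbf 1$. Comparison with the feasible point $x=0$ gives $\varphi(x)-\varphi(0)\le2\|x\|_1$, so $\|x\|_\infty<\delta$. Hence the first two blocks of $x'$ lie beyond the cap, and the last two lie inside it. The weights are therefore $0$ on the first two blocks and $\lambda$ on the last two.

The point $\bar x(\lambda)$ is feasible, and by (12) it solves this weighted problem. So every dstat path coincides with its translate on $[1,2]$, and Lemma 10 applies.

*Step 5: proof of (c).* Choose $\epsilon_0>0$ smaller than every positive value of $v_m$ at a sample point. To instance (a), add a variable $z$ with weight $p_z\in(0,1]$ and the loss term
$$\tfrac12(z-a_m-\delta+\epsilon_0)^2.$$
The Hessian remains Stieltjes.

At a dstat solution $(x,z)$ with $\lambda\le2$, the residual $e=z-a_m-\delta+\epsilon_0$ satisfies $|e|\le2p_z$. Moreover, $x$ is dstat for instance (a) with the term $-ea_m$ added. By (11), $x$ is the $\ell_1$-solution of that perturbed instance. It therefore tends to $\bar x(\lambda)$ as $p_z\downarrow0$.

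Fix $p_z$ small enough. Whenever $2-\lambda$ is a sample point, every dstat solution then has $z>\delta$ if $v_m>0$, and $z<\delta$ if $v_m=0$. By Lemma 10, these cases switch across $2^{m-1}$ disjoint closed intervals. No dstat solution has $z=\delta$, so each interval contains a discontinuity. □

Part (a) answers the question of [10, Sect. 2]. It remains valid with sufficiently large finite bounds, as assumed there. A strictly diagonally dominant Stieltjes matrix is a positive diagonal matrix plus a weighted Laplacian, so the example is a weighted GMRF model.

### 5.2 Globally optimal paths

Finally, we show that Theorem 7 depends on seeking local minimizers. The construction encodes a binary counter, in the spirit of Carstensen's exponential parametric cut examples [2].

**Proposition 12** *For every $m\ge1$ and $\varepsilon>0$ there is an unconstrained Stieltjes instance with $n=2m$ and $\kappa\le\varepsilon$ for which $f_0$ has at least $2^m$ pieces. The same holds for $f_{\rm cap}$ for all sufficiently small $\delta$.*

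*Proof* Let $\pi_k=2^{-(m+5)k}$. For $y,z\in\{0,1\}^m$, put
$$E_t(y,z)=\sum_{k=1}^m\pi_k\Big[y_k\Big(2^{-k}-t+\sum_{j<k}2^{-j}z_j\Big)+z_k\Big(2^{-k}-t+\sum_{j<k}2^{-j}y_j\Big)\Big].$$
Let $t$ be a sample point, and let $y^*$ list its first $m$ binary digits. We claim that $(y^*,y^*)$ is the unique minimizer of $E_t$.

Let $k$ be the first index at which another pair differs from it. The terms before $k$ agree. The two parentheses in term $k$ are equal, have modulus at least $2^{-m-1}$, and are negative exactly when $y_k^*=1$. So term $k$ increases by at least $\pi_k2^{-m-1}$. The later terms decrease by at most $4\sum_{j>k}\pi_j\le\pi_k2^{-m-2}$. This proves the claim.

Let $M_{kk}=0$ and $M_{jk}=\pi_{\max(j,k)}2^{-\min(j,k)}$ for $j\ne k$. Take $p=(\pi,\pi)$ and
$$\varphi(a,b)=\sum_k\pi_k\Big[\tfrac12a_k^2+\tfrac12b_k^2-(1-\eta2^{-k})(a_k-b_k)\Big]-\eta\,a^\top Mb.$$
For small $\eta>0$ the Hessian is Stieltjes, and $\kappa\to0$ as $\eta\downarrow0$.

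Let $\psi(y,z)$ be the minimum of $\varphi$ over vectors vanishing outside the support of $(y,z)$. Then
$$f_0(\gamma)=\min_{y,z}\ \psi(y,z)+\gamma\,\pi^\top(y+z).\tag{13}$$
At $\eta=0$ the restricted minimizer is $(y,-z)$. A first-order expansion in $\eta$ gives
$$\psi(y,z)+\big(\tfrac12-\eta t\big)\pi^\top(y+z)=\eta E_t(y,z)+O(\eta^2).$$
Fix a sufficiently small $\eta\le\frac14$. Each of $2^m$ different lines in (13) is then the unique lowest line at some $\gamma\in(\frac14,\frac12)$. This proves the claim for $f_0$.

For the capped problem,
$$f_{\rm cap}(\gamma)=\min_{S\subseteq[n]}\Big[\gamma\sum_{i\in S}p_i+\min_x\Big(\varphi(x)+\frac\gamma\delta\sum_{i\notin S}p_i|x_i|\Big)\Big].$$
For small $\delta$, all $\gamma\ge\frac14$ and all $S$, the minimizer of $\varphi$ among vectors supported in $S$ satisfies the optimality conditions of the inner problem. Hence $f_{\rm cap}=f_0$ on $[\frac14,\infty)$. □

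**Conclusion.** The linear bound for nonnegative capped $\ell_1$-paths extends to unconstrained problems for every fixed $\kappa<1$, and the tracing is strongly polynomial uniformly over $\kappa<1$. No larger threshold gives a polynomial number of pieces. We have not treated the boundary case $\kappa=1$, or found the smallest $\kappa$ that can force exponentially many discontinuities. Descent at every jump is proved only for $\beta=1$, where our bound for signed variables is quadratic.
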